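# Necessary and sufficient conditions for radial-basis function networks to be universal approximators in probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which locally integrable functions $\sigma$ on $\mathbb R^n$ make the networks $\sum c_i\sigma(a_ix+\theta_i)$ dense, for convergence in probability, under every input distribution. This happens if and only if no product of real directional derivatives annihilates $\sigma$. For continuous $\sigma$, it happens if and only if the networks interpolate all finite data. When the condition fails, we identify the closure of the networks. If $\sigma$ is radial and $n\ge2$, every non-polynomial $\sigma$ is universal, even with a single prescribed spread. These results follow from an approximation theorem for algebraic families of exponentials, which also decides when the solutions of an arbitrary constant coefficient differential equation are dense in probability. Finally, we show that local integrability cannot be omitted: there is a non-polynomial activation, continuous almost everywhere, for which neither ridge nor radial networks approximate a linear function in probability.

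*Keywords:* Universal approximation; Radial-basis function networks; Convergence in probability; Interpolation

## 1. Introduction

A basic problem about feedforward networks is to decide which activation functions make them universal approximators. Cybenko (1989) treated uniform approximation on compact sets. Hornik, Stinchcombe, and White (1989) also treated the approximation of arbitrary measurable functions in probability, under arbitrary input distributions. The second notion governs classification, and regression with a clipped output.

For ridge networks, whose hidden nodes have the form $\sigma(\theta\cdot x+b)$, Leshno, Lin, Pinkus, and Schocken (1993) showed under mild regularity assumptions that only polynomials fail. Radial-basis function (RBF) networks have the form

$$\sum_{i=1}^Nc_i\,\sigma(a_ix+\theta_i),\qquad x,\theta_i\in\mathbb R^n,\tag{1}$$

where the $a_i$ are scalars and $\sigma$ is a function on $\mathbb R^n$, not necessarily rotation invariant. Park and Sandberg (1991, 1993) proved their universality for integrable $\sigma$ with non-zero integral. Liao, Fang, and Nuttle (2003) stated that it suffices for $\sigma$ to be continuous almost everywhere, locally essentially bounded, and not a polynomial. They asked whether the two regularity assumptions are needed, and they supported the statement by fitting finite data sets.

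For $n\ge2$, that statement needs a further hypothesis, such as rotation invariance. It fails for $\sin x_1$, whose networks ignore $x_2$. It also fails for $e^{x_1}\cos x_2$, whose networks are harmonic. For continuous $\sigma$, the correct condition for uniform approximation is that no non-zero homogeneous differential operator with constant coefficients annihilates $\sigma$. We regard this as known; see Mhaskar and Micchelli (1992) and Pinkus (1996) for results of this type. Voigtlaender (2023) found the corresponding obstruction, polyharmonicity, for complex-valued networks.

The two counterexamples are of different kinds. The first cannot fit arbitrary finite data, whereas the second can. The methods just cited do not tell us what the second can learn, because they locate obstructions through continuous linear functionals. For a non-atomic distribution, convergence in probability admits no non-zero continuous linear functional.

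In this paper, we solve the problem for convergence in probability.

* For locally integrable $\sigma$, the networks (1) are universal if and only if $\partial_{v_1}\cdots\partial_{v_k}\sigma\ne0$ for all non-zero real vectors $v_1,\dots,v_k$. The only obstruction is thus a parity problem on the vertices of a parallelepiped. For continuous $\sigma$, interpolation of finite data implies universality (Theorem 2).
* Whether or not they are universal, the networks have the same closure as a finite additive model with polynomial factors (Theorem 3).
* In dimension $n\ge2$, the translates of any non-polynomial, locally integrable radial function are already universal (Theorem 4).
* These density results need neither continuity nor boundedness. Without local integrability, however, a non-polynomial activation may fail, even if it is radial and continuous almost everywhere (Theorem 5).

The passage from approximation to interpolation is standard (Pinkus, 1999). The converse rests on Theorem 1, which is related to Runge approximation. For elliptic equations, density of the solutions in measure follows from the theorem of Lax (1956) and Malgrange (1956). Runge theorems for certain non-elliptic operators were obtained by Kalmes (2018) and Ciaś and Kalmes (2026). The theorem of Alberti (1991) on gradients is another case in which a differential constraint disappears outside a small set. Theorem 1 makes no assumption on the type or the number of the equations.

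Section 2 fixes the notation and lists the results that we quote. Section 3 proves Theorems 1–4. Section 4 contains Theorem 5 and further examples, and Section 5 concludes.

## 2. Basic definitions and notations

Throughout, $\mu$ is a Borel probability measure on $\mathbb R^n$, and $L^0(\mu)$ is the space of complex Borel functions with convergence in probability. Multiplication by a fixed function is continuous on this space. Lebesgue measure is written $|\cdot|$, and "almost everywhere" refers to it unless $\mu$ is mentioned.

Let $\mathcal S$ be a non-empty family of locally integrable Borel functions on $\mathbb R^n$; the main case is $\mathcal S=\{\sigma\}$. The space of networks is

$$\Sigma=\operatorname{span}\{\sigma(ax+\theta):\sigma\in\mathcal S,\ a>0,\ \theta\in\mathbb R^n\}.$$

We use complex coefficients. For real activations and targets, one may take real parts. A space of functions is *universal in probability* if it is dense in $L^0(\mu)$ for every $\mu$.

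We write $\zeta\cdot x=\sum\zeta_jx_j$, $D=(\partial_1,\dots,\partial_n)$ and $\partial_v=v\cdot D$. Derivatives are taken in the sense of distributions. The space of complex polynomials of degree at most $d$ is $\Pi_d$. For an ideal $I\subset\mathbb C[z_1,\dots,z_n]$, put

$$\operatorname{Sol}(I)=\{u\in C^\infty(\mathbb R^n):P(D)u=0\text{ for all }P\in I\}.$$

The ideal generated by the *homogeneous* $P$ with $P(D)\sigma=0$ for all $\sigma\in\mathcal S$ is denoted by $I_{\mathcal S}$. It annihilates every network.

For non-empty $Z\subset\mathbb C^n$, let $L(Z)\subset\mathbb R^n$ be the span of the real and imaginary parts of all differences of points of $Z$. For a subspace $L\subset\mathbb R^n$, let $B(L)$ consist of the Borel functions that depend only on the orthogonal projection of $x$ onto $L$. The functions $e^{i\xi\cdot x}$, $\xi\in L$, span a subspace of $B(L)$ that is dense in probability, since it is dense in $L^2$ of the projected measure.

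Besides standard facts, including the algebraic and analytic Nullstellensatz, we use four results.

**(F1)** Let a function be holomorphic and $O(e^{C|s|})$ on a closed half-plane, and $O(e^{-\delta|s|})$ on its boundary for some $\delta>0$. Then it vanishes identically (Carlson's theorem; Titchmarsh, 1939, §5.8).

**(F2)** Every finite subset of an irreducible complex affine variety of positive dimension lies on an irreducible algebraic curve in that variety. This is a consequence of Bertini's theorem (see Charles & Poonen, 2016).

**(F3)** For every ideal $I$ there is a $d$ such that the functions $p(x)e^{\zeta\cdot x}\in\operatorname{Sol}(I)$ with $p\in\Pi_d$ span a subspace that is dense in $\operatorname{Sol}(I)$ for locally uniform convergence. This is part of the fundamental principle (Ehrenpreis, 1970; Hörmander, 1990, §7.7).

**(F4)** A closed subspace of $C^\infty(\mathbb R^n)$ that is invariant under translations and rotations is the closed span of the functions $p(x)e^{\zeta\cdot x}$, $p$ a polynomial, that it contains (Brown, Schreiber, & Taylor, 1973).

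## 3. Main results

We begin with exponentials. For $y=(\zeta,p)\in\mathbb C^n\times\Pi_d$, put $u_y(x)=p(x)e^{\zeta\cdot x}$.

**Theorem 1.** *Let $Y\subset\mathbb C^n\times\Pi_d$ be an irreducible algebraic set, and let $Z$ be its projection to $\mathbb C^n$. For every $\mu$, the closed span $E$ of $\{u_y:y\in Y\}$ in $L^0(\mu)$ contains $gu_y$ for all $y\in Y$ and all $g\in B(L(Z))$.*

**Proof.** There is nothing to prove if $Y$ is a point. Otherwise, fix $y\in Y$, and choose finitely many points of $Y$ whose exponents already determine $L(Z)$. By (F2), these points and $y$ lie on an irreducible curve in $Y$. It is therefore enough to treat the case in which $Y$ is a curve.

Define

$$L=\{\xi\in\mathbb R^n:e^{ir\xi\cdot x}E\subset E\text{ for all }r\in\mathbb R\}.$$

This is a linear subspace, and $B(L)E\subset E$. We must show that $L(Z)\subset L$. Suppose not. Then the component $\zeta^\perp$ of $\zeta$ in $L^\perp+iL^\perp$ is not constant on $Y$. Put

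$$w_y(x)=p(x)e^{\zeta^\perp\cdot x}.$$

The functions $w_y$ and $u_y$ differ by an invertible factor in $B(L)$, so $w_y\in E$.

The normalization of $Y$ is a connected compact Riemann surface with finitely many points removed. The coordinates of $y$ are meromorphic on the compact surface, and $\zeta^\perp$, being non-constant, has a pole. Taking $1/t$ as a local parameter there, we obtain a branch $y(t)=(\zeta(t),p_t)$. It is holomorphic and of polynomial growth for large $|t|$, and

$$\zeta^\perp(t)=t^m\eta+O(|t|^{m-1}),\qquad m\ge1,\quad\eta\ne0.$$

After rotating $t$, we may assume that $\xi=\operatorname{Re}\eta\ne0$. Note that $\xi\in L^\perp$. We obtain a contradiction by showing that $\xi\in L$.

Fix $c\in\mathbb R$, $\delta>0$, and compact sets

$$K_1\subset\{\xi\cdot x\le c-\delta\},\qquad K_2\subset\{\xi\cdot x\ge c+\delta\}.$$

Let $\lambda$ be a complex measure on $K_1\cup K_2$ that annihilates every $w_y$. Then

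$$\Phi(y):=\int_{K_1}w_y\,d\lambda=-\int_{K_2}w_y\,d\lambda,\qquad y\in Y.\tag{2}$$

For large $R$, choose a branch of $s^{1/m}$ on $\operatorname{Im}s\ge R$, and put $\Psi(s)=e^{-cs}\Phi(y(s^{1/m}))$. Uniformly for $x\in K_1\cup K_2$,

$$\big|e^{-cs}w_{y(s^{1/m})}(x)\big|\le\exp\big(\operatorname{Re}[s(\eta\cdot x-c)]+o(|s|)\big).$$

Hence $\Psi$ is of exponential type. On the boundary line $s=r+iR$, the exponent on the right equals $r(\xi\cdot x-c)+o(|r|)$. Using the first integral in (2) for $r\ge0$ and the second for $r<0$, we get

$$|\Psi(r+iR)|\le Ce^{-\delta|r|/2}.$$

By (F1), $\Psi=0$. The identity theorem on the normalization now gives $\Phi=0$ on all of $Y$.

By the Hahn–Banach theorem, each $1_{K_1}w_y$ is therefore a uniform limit on $K_1\cup K_2$ of linear combinations of the $w_{y'}$, $y'\in Y$. For all but countably many $c$, the hyperplane $\xi\cdot x=c$ is $\mu$-null, and then $\mu(K_1\cup K_2)$ can be made arbitrarily close to $1$. For these $c$ we conclude that $1_{\{\xi\cdot x<c\}}w_y\in E$. The same follows with $u_y$ in place of $w_y$, and so

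$$1_{\{\xi\cdot x<c\}}E\subset E.$$

Linear combinations of these indicators approximate every $e^{ir\xi\cdot x}$ in probability. Thus $\xi\in L$, which is the desired contradiction. □

In words, a branch at infinity allows us to cut approximants along hyperplanes. Such branches also appear in the construction of solutions supported in a half-space (Hörmander, 1983, Theorem 8.6.7). Here the cuts are repeated until all of $L(Z)$ has been reached.

**Corollary 1.** *The space $\operatorname{Sol}(I)$ is universal in probability if and only if $I$ contains no product*

$$\prod_{j=1}^k(v_j\cdot z-c_j),\qquad v_j\in\mathbb R^n\setminus\{0\},\quad c_j\in\mathbb C.\tag{3}$$

*In that case, the span of the exponentials $e^{\zeta\cdot x}$ in $\operatorname{Sol}(I)$ is already universal in probability.*

**Proof.** Suppose that $I$ contains no such product. Then its zero set is non-empty; let $Z_1,\dots,Z_r$ be the irreducible components. If every $L(Z_j)$ were a proper subspace, we could choose non-zero $v_j\perp L(Z_j)$, and $v_j\cdot z$ would equal a constant $c_j$ on $Z_j$. By the Nullstellensatz, a power of $\prod(v_j\cdot z-c_j)$ would lie in $I$. Hence $L(Z_j)=\mathbb R^n$ for some $j$, and Theorem 1 applies to $Y=Z_j\times\{1\}$.

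Conversely, let $\tau_vu(x)=u(x+v)$. We have

$$\tau_v-e^c=\Big(\int_0^1e^{c(1-s)}\tau_{sv}\,ds\Big)(\partial_v-c).\tag{4}$$

If (3) belongs to $I$, then every solution satisfies $\prod(\tau_{v_j}-e^{c_j})u=0$. This operator is a finite combination of translations, and it is non-zero because its symbol is a product of non-zero entire functions. The equation passes to almost everywhere limits, and it fails for the indicator of a small ball. Thus $\operatorname{Sol}(I)$ is not dense for a Gaussian $\mu$. □

To pass from exponentials to networks, we need two lemmas. The first uses random sums in place of the usual Riemann sums, and so requires no continuity.

**Lemma 1.** *Let $\sigma$ be a locally integrable Borel function, $\omega\in C_c^\infty(\mathbb R^n)$, and $a>0$. For every $\mu$ and $\theta$, the function $(\sigma*\omega)(ax+\theta)$ lies in the closed span of $\{\sigma(ax+\theta'):\theta'\in\mathbb R^n\}$ in $L^0(\mu)$.*

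**Proof.** Let $T_1,T_2,\dots$ be independent and uniformly distributed on a cube $Q\supset\operatorname{supp}\omega$. For each fixed $x$, the strong law of large numbers gives, almost surely,

$$\frac{|Q|}N\sum_{j=1}^N\omega(T_j)\,\sigma(ax+\theta-T_j)\longrightarrow(\sigma*\omega)(ax+\theta).$$

By Fubini's theorem, some realization converges for $\mu$-almost every $x$. □

The second lemma is the familiar differentiation in the scale parameter (cf. Leshno et al., 1993; Pinkus, 1996).

**Lemma 2.** *For every $\mu$, the closure of $\Sigma$ in $L^0(\mu)$ contains every entire function in $\operatorname{Sol}(I_{\mathcal S})$.*

**Proof.** Let $V$ be the locally uniform closure of the span of all $\phi(ax+\theta)$ with $a>0$ and $\phi=\sigma*\omega$, where $\sigma\in\mathcal S$ and $\omega\in C_c^\infty$. By Lemma 1, it suffices to show that $V$ contains the functions in question.

Differentiating $k$ times in $a$ and letting $a\to0$, we find that $V$ contains

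$$q(x)=\sum_{|\alpha|=k}\frac{D^\alpha\phi(\theta)}{\alpha!}x^\alpha.$$

The pairing $(P,q)\mapsto P(D)q$ is non-degenerate on the homogeneous polynomials of degree $k$. For the displayed $q$, its value is $P(D)\phi(\theta)$. Hence $P$ annihilates all these $q$ exactly when $P\in I_{\mathcal S}$. By duality, they span all homogeneous polynomials of degree $k$ in $\operatorname{Sol}(I_{\mathcal S})$.

Since the ideal is homogeneous, the homogeneous Taylor components of an entire solution are again solutions. Their sum converges locally uniformly, and so the solution lies in $V$. □

We can now prove the main result. Put $\operatorname{sgn}z=1$ if $\operatorname{Re}z\ge0$, and $\operatorname{sgn}z=-1$ otherwise.

**Theorem 2.** *For a non-empty family $\mathcal S$ of locally integrable Borel functions, the following are equivalent.*

*(a) No operator $\partial_{v_1}\cdots\partial_{v_k}$, with $k\ge1$ and $v_j\in\mathbb R^n\setminus\{0\}$, annihilates all of $\mathcal S$.*

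*(b) $\Sigma$ is universal in probability.*

*(c) For every $\mu$ and $\varepsilon>0$, there is a compact set $K$ with $\mu(K)>1-\varepsilon$ on which every continuous function is a uniform limit of networks.*

*(d) For some $\mu$ with a non-zero absolutely continuous part, every Borel labeling $\chi:\mathbb R^n\to\{-1,1\}$ satisfies $\inf_{F\in\Sigma}\mu\{\operatorname{sgn}F\ne\chi\}=0$.*

*If the members of $\mathcal S$ are continuous, these are also equivalent to the following.*

*(e) For every $N$, arbitrary values at any $N$ distinct points are interpolated by a network with at most $N$ hidden nodes.*

**Proof.** (a) ⇒ (b). If the homogeneous ideal $I_{\mathcal S}$ contained a product (3), it would contain the leading form $\prod v_j\cdot z$, contrary to (a). Now apply Corollary 1 and Lemma 2.

(b) ⇔ (c). Assume (b). For each polynomial with coefficients in $\mathbb Q+i\mathbb Q$, choose networks converging to it $\mu$-almost everywhere. Egorov's theorem and inner regularity give one compact $K$, with $\mu(K)>1-\varepsilon$, on which each of these countably many sequences converges uniformly. The Weierstrass theorem then gives (c). The converse holds because continuous functions are dense in $L^0(\mu)$.

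(b) ⇒ (d) is immediate.

(d) ⇒ (a). Suppose that $\partial_{v_1}\cdots\partial_{v_k}$ annihilates $\mathcal S$. Rescale the $v_j$ so that the $2^k$ sums $v_S=\sum_{j\in S}v_j$, $S\subset\{1,\dots,k\}$, are distinct. By (4), every network satisfies

$$\sum_S(-1)^{|S|}F(x+v_S)=0\quad\text{almost everywhere}.\tag{5}$$

Let $\mu$ be as in (d). It dominates $\gamma$ times Lebesgue measure on a bounded Borel set $A$, for some $\gamma>0$ and some $A$ with $|A|>0$. After multiplying all $v_j$ by a small common factor, $\bigcap_S(A-v_S)$ has positive measure. Choose in it a Borel set $A_0$ of positive measure and of so small a diameter that the sets $A_0+v_S$ are disjoint.

Let $\chi=(-1)^{|S|}$ on $A_0+v_S$, and $\chi=1$ elsewhere. If $x\in A_0$ and all the points $x+v_S$ are classified correctly, then the sum in (5) has positive real part. So for almost every $x\in A_0$, one of these points is misclassified. Every network therefore has error at least $\gamma|A_0|$, contrary to (d).

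(b) ⇒ (e). Let $\mu$ be uniform on the $N$ points. The vectors of values of the nodes span a dense subspace of $\mathbb C^N$, so $N$ of them form a basis.

(e) ⇒ (a). If (a) fails and $\mathcal S$ is continuous, then (5) holds everywhere. The values $(-1)^{|S|}$ at the points $v_S$ cannot be interpolated. □

The labeling in this proof is the parity problem of Minsky and Papert (1969). The theorem says that it is the only obstruction. Nothing changes if all real $a$ are allowed, since (5) remains true.

For real activations, (a) also implies that the clipped networks $\max(-M,\min(F,M))$, $M>0$, are dense in real $L^p(\mu)$ for every $\mu$ and $1\le p<\infty$. To see this, truncate the target, approximate it in probability, and use bounded convergence.

We next describe what the networks approximate when (a) is not assumed.

**Theorem 3.** *For every $\mathcal S$, there are finitely many polynomials $p_j$ and subspaces $L_j\subset\mathbb R^n$ such that $\Sigma$ and*

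$$\mathcal M=\Big\{\sum_jp_jg_j:g_j\in B(L_j)\Big\}$$

*have the same closure in $L^0(\mu)$ for every absolutely continuous $\mu$. If the members of $\mathcal S$ are continuous, this holds for every $\mu$.*

**Proof.** Take $d$ from (F3) for $I=I_{\mathcal S}$. The set

$$X=\{(\zeta,p)\in\mathbb C^n\times\Pi_d:P(\zeta+D)p=0\text{ for all }P\in I\}$$

is algebraic, and it consists of those $y$ for which $u_y\in\operatorname{Sol}(I)$. By Lemma 2, these $u_y$ lie in the closure of $\Sigma$. On the other hand, the mollifications of a network belong to $\operatorname{Sol}(I)$, and under either hypothesis they converge to the network in $L^0(\mu)$. By (F3), the closure of $\Sigma$ is thus the closed span of $\{u_y:y\in X\}$.

Let $Y$ be one of the finitely many irreducible components of $X$. Let $Z_Y$ be its projection to $\mathbb C^n$, and let $Q_Y$ be the span of its projection to $\Pi_d$. The connected group $\mathbb C\setminus\{0\}$ acts on $X$ by $(\zeta,p(x))\mapsto(a\zeta,p(ax))$, and so it preserves $Y$. Each $\zeta\in Z_Y$ is therefore a difference $2\zeta-\zeta$ of points of $Z_Y$, which gives $e^{\pm\zeta\cdot x}\in B(L(Z_Y))$.

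By Theorem 1, the closed span of $\{u_y:y\in Y\}$ is then the closed span of $Q_Y\cdot B(L(Z_Y))$. It remains to choose a basis of each $Q_Y$. □

For rotation invariant activations, the scale parameter can be dispensed with.

**Theorem 4.** *Let $n\ge2$, and let $\sigma$ be a radial, locally integrable Borel function. Then $\operatorname{span}\{\sigma(x+\theta):\theta\in\mathbb R^n\}$ is universal in probability if and only if $\sigma$ is not almost everywhere equal to a polynomial.*

**Proof.** Necessity is clear. For sufficiency, let $V$ be the closure of $\{\sigma*\omega:\omega\in C_c^\infty\}$ in $C^\infty(\mathbb R^n)$. It is invariant under translations, rotations and differentiation. By Lemma 1, it suffices to show that $V$ is universal in probability.

We claim that $e^{\zeta\cdot x}\in V$ for some $\zeta\ne0$. Suppose not. If $pe^{\zeta\cdot x}\in V$ with $p\ne0$, then applying a suitable $(D-\zeta)^\alpha$ gives $e^{\zeta\cdot x}\in V$. By (F4), polynomials are therefore dense in $V$.

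For each compactly supported distribution $\lambda$ annihilating $V$, put $\hat\lambda(z)=\lambda(e^{z\cdot x})$. By the Hahn–Banach theorem, these entire functions have no common zero except possibly $0$. By the analytic Nullstellensatz, their germs at $0$ generate an ideal containing all monomials of some degree $k$. A polynomial $p\in V$ satisfies $\hat\lambda(D)p(x)=\lambda(p(x+\cdot))=0$, and hence $D^\alpha p=0$ for $|\alpha|=k$. Thus $V\subset\Pi_k$, and $\sigma$ is a polynomial almost everywhere. This contradiction proves the claim.

Now $\hat\lambda(R\zeta)=0$ for all such $\lambda$ and all $R\in SO(n)$. By analytic continuation, the same holds for $R$ in the connected group $SO(n,\mathbb C)$. The closure $Z$ of this complex orbit is an irreducible algebraic set, and $e^{z\cdot x}\in V$ for all $z\in Z$. The space $L(Z)$ is rotation invariant, and it is non-zero because $n\ge2$. Hence $L(Z)=\mathbb R^n$, and Theorem 1 completes the proof. □

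The function $\cos x$ shows that $n\ge2$ is needed. The uniform analogue is false: in $\mathbb R^3$, all translates of $\sin\|x\|/\|x\|$ satisfy $\Delta u+u=0$.

## 4. Examples

We first show that local integrability cannot be omitted. We then apply the theorems to some particular networks.

### 4.1. One-dimensional example

For $n=1$, condition (a) says that $\sigma$ is not a polynomial. Convergence in probability makes sense for all measurable functions, so one might expect every measurable non-polynomial to be universal. (For positive results on translates and dilates in $L^p$, including $p<1$, see Filippov & Oswald, 1995.) This expectation is wrong.

**Theorem 5.** *There is a Borel function $h:\mathbb R\to\mathbb R$, locally constant outside a closed null set and not almost everywhere a polynomial on $(0,\infty)$, with the following property. For every $n$ and every finite sum $F=c_0+\sum c_jh(q_j)$, where the $q_j$ are real polynomials of degree at most two on $\mathbb R^n$,*

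$$\big|\{x\in[0,1]^n:|F(x)-x_1|>1/10\}\big|\ge2/5.$$

This covers ridge networks with activation $h$, and RBF networks with activation $h(\|x\|^2)$. In particular, local boundedness cannot simply be deleted from the uniform theorems either.

**Two estimates.** Let $\mathcal Q$ be the space of real polynomials of degree at most two on $[0,1]$, with the maximum norm, and put $\operatorname{osc}q=\max q-\min q$. For non-constant $q\in\mathcal Q$ and Borel $A\subset\mathbb R$,

$$|q^{-1}(A)|\le6\,(|A|/\operatorname{osc}q)^{1/2}.\tag{6}$$

Indeed, $q'$ is affine and $\|q'\|\ge\operatorname{osc}q$. The set where $|q'|<\tau\|q'\|$ has measure at most $4\tau$. The rest of $q^{-1}(A)$ has measure at most $2|A|/(\tau\operatorname{osc}q)$. Optimizing in $\tau$ gives (6).

Applying (6) to $q-\tilde q$, we find that for $\kappa\ge2$ and $\ell>0$,

$$\|q-\tilde q\|\ge\kappa\ell\quad\Longrightarrow\quad|\{|q-\tilde q|\le\ell\}|\le12\kappa^{-1/2}.\tag{7}$$

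**Construction.** The function $h$ will be constant on disjoint closed intervals, called *plateaus*. Finitely many are added at each stage $m\ge1$. Let $U_m\subset(-m,m)$ be the union of those present after stage $m$, with $U_0=\emptyset$. At stage $m$, put $\varepsilon=\varepsilon_m=2^{-m}/100$, let $s$ be the number of old plateaus, and make the following choices in order.

*The margin.* Choose $\rho\in(0,1)$ smaller than every distance between old plateaus, and put

$$O=\{y\in(-m,m):\operatorname{dist}(y,U_{m-1})>\rho\}.$$

We take $\rho$ so small that $O$ covers at least $3/4$ of $[-k,k]\setminus U_{m-1}$ for $k=1,\dots,m$.

*The constants.* Partition the compact set

$$\mathcal K=\{q\in\mathcal Q:\|q\|\le300m,\ \operatorname{osc}q\ge\rho\}$$

into finitely many *cells* of diameter at most $\rho$, say $b$ of them. Choose an integer $\nu$, and then $\kappa\ge2$, with

$$2^{-\nu}+6\nu^2\kappa^{-1/2}\le\varepsilon/(3b).$$

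Suppose that a ball of radius $\kappa$ in $\mathcal Q$ is covered by $C_\kappa$ sets of diameter at most $1$. Put

$$N=b\nu C_\kappa,\qquad N'=2^N\big((s+1)^N+1+2^N\big).$$

*The new plateaus.* Let $\ell>0$ be so small that

$$N\sqrt\ell\le\rho,\qquad6NN'(\ell/\rho)^{1/2}+6N^2\ell^{1/4}\le\varepsilon.\tag{8}$$

In each *block* $[600k\ell,600(k+1)\ell]$, $k\in\mathbb Z$, contained in $O$, select one of the two intervals $600k\ell+[0,\ell]$ and $600k\ell+[300\ell,301\ell]$. The selected intervals $J_1,J_2,\dots$ are the new plateaus, and $W$ is their union. For small $\ell$, the set $W$ covers at least $1/1200$ of $[-k,k]\setminus U_{m-1}$ for $k=1,\dots,m$. We choose $\ell$ and the selection so that this and the next lemma both hold.

**Lemma 3.** *For all sufficiently small $\ell$, there is a selection such that*

$$\Theta(q_1,\dots,q_\nu):=|\{t:q_1(t),\dots,q_\nu(t)\in W\}|\le\varepsilon/b$$

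*whenever $q_1,\dots,q_\nu\in\mathcal K$ have mutual distances at least $\kappa\ell$.*

**Proof.** Select independently in each block, with equal probabilities. All implied constants below are independent of $\ell$ and of the tuple.

Fix an admissible tuple. If the values $q_i(t)$ are more than $\ell$ apart, then the probability that all of them lie in $W$ is at most $2^{-\nu}$. By (7), $\mathbb E\Theta\le\varepsilon/(3b)$.

Changing the selection in a block $\beta$ changes $\Theta$ by at most $d_\beta=\sum_i|q_i^{-1}(\beta)|$. We have $\sum_\beta d_\beta\le\nu$, and $d_\beta=O(\sqrt\ell)$ by (6). The bounded differences inequality (McDiarmid, 1989) states that

$$\mathbb P(\Theta>\mathbb E\Theta+r)\le\exp\Big(-2r^2\Big/\sum_\beta d_\beta^2\Big).$$

Hence $\mathbb P(\Theta>2\varepsilon/(3b))\le\exp(-c\ell^{-1/2})$ for some $c>0$.

The set of admissible tuples contains an $\ell^2$-net with $O(\ell^{-6\nu})$ elements. For small $\ell$, some selection therefore has $\Theta\le2\varepsilon/(3b)$ on the whole net. The $\ell^2$-neighborhood of the endpoints of the new plateaus has measure $O(\ell)$. By (6), passing from the net to an arbitrary admissible tuple changes $\Theta$ by $O(\sqrt\ell)$. □

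*The values.* Let $M$ bound $|h|$ on $U_{m-1}$. Choose $T\ge\max(10,2N)$ with $(N+N^2M)/T\le\varepsilon$, and set

$$h=T^{2^i}\quad\text{on }J_i.$$

This completes stage $m$. The union of all plateaus has full measure, and we put $h=0$ elsewhere. Thus $h$ is locally constant outside a closed null set. It takes different constant values on intervals in $(0,\infty)$, so it is not a polynomial there.

The next lemma allows us to undo the construction one stage at a time. Call $(F,G)$ an *$m$-pair* if $G\subset[0,1]$ is measurable and $F=c_0+\sum c_jh(q_j)$, where the $q_j\in\mathcal Q$ are non-constant and $q_j(G)\subset U_m$. The number of nodes is not restricted.

**Lemma 4.** *Let $(F,G)$ be an $m$-pair with $m\ge1$, $|G|\ge1/2$, and $|F|\le2$ on $G$. Then there is an $(m-1)$-pair $(F',G')$ with $G'\subset G$, $|G\setminus G'|\le2\varepsilon_m$, and $|F-F'|\le\varepsilon_m$ on $G'$.*

**Proof.** The separation of the plateaus gives two facts about nodes $q,\tilde q$ of $F$ and points $t\in G$.

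(i) If $\|q-\tilde q\|\le\ell$, then $q(t)$ and $\tilde q(t)$ lie in the same plateau.

(ii) If $\|q-\tilde q\|\le\rho$ and $q(t)$ lies in an old plateau, then $\tilde q(t)$ lies in that plateau too.

*Step 1: reduction to $N$ nodes.* Suppose that $\operatorname{osc}q_j<\rho$. If the range of $q_j$ meets an old plateau, then it meets no other plateau. If it meets two or more new plateaus, then they occupy at most $2/299$ of it, and (6) gives $|G|\le6\sqrt{2/299}<1/2$, which is impossible. So $h(q_j)$ is constant on $G$, and we absorb this node into $c_0$.

For the remaining nodes, (6) with $A=[-m,m]$ gives $\operatorname{osc}q_j\le288m$. Hence they all belong to $\mathcal K$.

Suppose that a cell contains $\nu$ nodes at mutual distances at least $\kappa\ell$. Delete from $G$ the points at which all $\nu$ of them take values in $W$. By Lemma 3, this costs at most $\varepsilon/b$. At every remaining point, (ii) shows that all nodes of the cell lie in one old plateau. We merge them into one node by adding their coefficients.

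In any other cell, the nodes lie in fewer than $\nu$ balls of radius $\kappa\ell$. By (i), they can be merged into at most $\nu C_\kappa$ nodes. In each merger we keep one of the original $q_j$. After deleting measure at most $\varepsilon$, we may thus assume that $F$ has at most $N$ nodes, all in $\mathcal K$.

*Step 2: the new plateaus contribute little.* Write $c(S)=\sum_{j\in S}c_j$ and $S_i(t)=\{j:q_j(t)\in J_i\}$. Then

$$F(t)=w(t)+\sum_ic(S_i(t))\,T^{2^i},\tag{9}$$

where $w(t)$ collects $c_0$ and the terms from old plateaus. The function $w$ takes at most $(s+1)^N$ values.

Call two positive numbers *close* if their ratio lies in $(1/T,T)$. Call $i$ *exceptional* if some non-zero number $|c(S)|T^{2^i}$ is close to $1$, to a non-zero value of $|w|$, or to a non-zero number $|c(S')|T^{2^{i'}}$ with $i'\ne i$.

Taking logarithms to base $T$, each such condition confines the even integer $2^i$ or $2^i-2^{i'}$ to an open interval of length $2$. Moreover, a non-zero difference $2^i-2^{i'}$ determines $(i,i')$. So there are at most $N'$ exceptional indices.

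Delete the points $t$ at which some node lies in an exceptional plateau. For each pair with $\|q_j-q_{j'}\|>\sqrt\ell$, delete also the points at which $|q_j(t)-q_{j'}(t)|\le\ell$. By (6)–(8), this costs at most $\varepsilon$. Let $G'$ be what remains.

Fix $t\in G'$, and let $H$ be the largest modulus of a term of the sum in (9). There are at most $N$ non-zero terms, and all but the largest have modulus at most $H/T$. So the sum has modulus between $H/2$ and $3H/2$. If $H>1/T$, then $H\ge T$, and either $|w(t)|\le H/T$ or $|w(t)|\ge TH$. In both cases $|F(t)|\ge2H/5>2$, a contradiction. Therefore

$$|c(S_i(t))|\,T^{2^i}\le1/T\qquad\text{for all }i\text{ and all }t\in G'.\tag{10}$$

*Step 3: removal of the new plateaus.* Join two nodes if their distance is at most $\sqrt\ell$, and call the connected components *clusters*. By (8), each cluster $C$ has diameter at most $\rho$. By (ii), at each $t\in G'$ it lies either entirely in one old plateau or entirely in $W$. In the second case, the deletions in Step 2 ensure that $C$ is a union of sets $S_i(t)$, and (10) gives $|c(C)|\le N/T$.

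Choose a node $q_C$ in each cluster, and put

$$F'=c_0+\sum_{|c(C)|>N/T}c(C)\,h(q_C).$$

Every node of $F'$ maps $G'$ into $U_{m-1}$. On $G'$, the discarded terms from new plateaus total at most $N/T$, and those from old plateaus total at most $N^2M/T$. Hence $|F-F'|\le\varepsilon$ there. □

**Proof of Theorem 5.** By Fubini's theorem on lines parallel to the $x_1$-axis, it suffices to take $n=1$. Constant nodes can be absorbed into $c_0$.

Suppose that $|F(t)-t|\le1/10$ on a set of measure at least $3/5$. The plateaus have full measure, so by (6) this set has a subset $G$, with $|G|\ge0.55$, such that $(F,G)$ is an $m$-pair for some $m$.

Apply Lemma 4 at the stages $m,m-1,\dots,1$. The total loss of measure is below $0.02$, and the total change in the function is below $0.01$, so the hypotheses hold at every stage. Since $U_0=\emptyset$, the final function is constant. It lies within $0.11$ of $t$ on a set of measure at least $0.53$, which is impossible. □

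### 4.2. Multi-dimensional examples

**Harmonic and wave activations.** A homogeneous $P$ with $P(D)(e^{x_1}\cos x_2)=0$ on $\mathbb R^2$ must vanish at $(1,i)$, and no product of non-zero real linear forms does so. This activation is therefore universal in probability, although all its networks are harmonic.

On $\mathbb R^3$, the bounded function $J_0\big(\sqrt{x_1^2+x_2^2}\big)\cos x_3$, where $J_0$ is the Bessel function, solves the wave equation. Its networks are not dense in $L^1$ of any ball. Its spectrum contains the circle $\{(\cos t,\sin t,1)\}$, which is not covered by finitely many planes through the origin. So it too is universal in probability.

**Activations with a group of weights.** The next corollary gives a general setting in which being non-polynomial is the exact condition.

**Corollary 2.** *Let $\mathcal G$ be a connected group of invertible real matrices acting irreducibly on $\mathbb R^n$, and let $\sigma$ be a locally integrable Borel function. The span of the functions $\sigma(aAx+\theta)$, with $a>0$, $A\in\mathcal G$ and $\theta\in\mathbb R^n$, is universal in probability if and only if $\sigma$ is not almost everywhere a polynomial.*

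**Proof.** Take $\mathcal S=\{\sigma(Ax):A\in\mathcal G\}$. The transposed group is also irreducible. It preserves the zero set of $I_{\mathcal S}$ and, being connected, each irreducible component $Z$. Hence each $L(Z)$ is $\{0\}$ or $\mathbb R^n$.

If some $L(Z)$ equals $\mathbb R^n$, then Theorem 1 and Lemma 2 give universality. Otherwise the zero set is a finite cone, so it is contained in $\{0\}$. Then $I_{\mathcal S}$ contains all monomials of some degree, and $\sigma$ is a polynomial. The converse is clear. □

**Complex-valued networks.** Consider the networks $\sum c_j\sigma(w_j\cdot z+b_j)$ on $\mathbb C^d$, with $\sigma:\mathbb C\to\mathbb C$ Borel and locally integrable. They are universal in probability if and only if $\sigma$ is not almost everywhere a polynomial in $z$ and $\bar z$. For sufficiency, apply Corollary 2 with $\mathcal G=SO(2)$ to the image of $\mu$ under $z\mapsto w\cdot z$. This approximates every $e^{i\operatorname{Re}(w\cdot z)}$, and these functions span a dense subspace. In particular, $\sin z$ and $\tanh z$ (with any values at the poles) are universal in probability, although both fail in the uniform norm (Voigtlaender, 2023).

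## 5. Conclusion

We have characterized the locally integrable activation functions for which RBF networks are universal in probability. Uniform approximation is prevented by any homogeneous differential equation with constant coefficients. In probability, only products of real directional derivatives prevent it, and for continuous activations their effect is visible on a finite data set. The ability to fit all finite data is thus equivalent to universality in probability, although it does not imply uniform universality. Continuity and boundedness can be dropped, local integrability cannot, and for radial activations in dimension at least two a single spread suffices.

The proofs are qualitative. We have not estimated the number of nodes, or the size of the weights, needed for a given accuracy.
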